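# AN ORACLE-OPTIMAL SECANT METHOD FOR NON-LIPSCHITZIAN STOCHASTIC OPTIMIZATION WITH CONVEX SAMPLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimizing an expectation of convex functions on $\mathbb R^n$ whose subgradients have variance at most $\sigma^2$. Neither the objective nor its gradient is assumed to be Lipschitz continuous. As in stochastic quasi-Newton methods, a sample may be evaluated at two points. We use the resulting secant as a soft cutting plane and obtain three results. (i) For a $\mu$-strongly convex objective with range at most $V$ on a convex body, the method reaches expected error $\varepsilon$ with $O(\sigma^2/(\mu\varepsilon)+n\log(V/\varepsilon))$ subgradient evaluations in expectation. For a convex objective on a body of diameter $R$, the first term becomes $\sigma^2R^2/\varepsilon^2$. (ii) Both bounds are optimal up to absolute constants in the Euclidean setting when $V/\varepsilon$ exceeds an absolute constant. (iii) For strongly convex objectives the method converges almost surely to the exact solution, also on unbounded domains. The upper bounds extend to arbitrary norms. Under a variance bound alone, earlier guarantees either depend polynomially on a Lipschitz constant or multiply the noise term by the dimension. Our results concern oracle calls and not arithmetic cost.

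## 1 INTRODUCTION

We study the stochastic optimization problem

$$\min_{x\in X} f(x):=\mathsf E[F(x,\xi)], \tag{SO}$$

where $X\subseteq\mathbb R^n$ is closed and convex and each sample function $F(\cdot,\xi)$ is convex. The standard tool is stochastic approximation (Robbins and Monro 1951; Nemirovski et al. 2009). Suppose that $f$ is $L$-Lipschitz, that $X$ has diameter $R$, and that the sampled subgradients have variance $\sigma^2$. Stochastic approximation then needs $O((L^2+\sigma^2)R^2/\varepsilon^2)$ samples to reach error $\varepsilon$.

The term in $\sigma$ is a statistical necessity. The term in $L$ reflects conditioning, and it is present even without noise. Stochastic quasi-Newton methods try to remove the effect of conditioning through the update

$$x_{k+1}:=x_k-\gamma_kH_k\nabla F(x_k,\xi_k). \tag{SQN}$$

The matrix $H_k$ is typically learned from secants $\nabla F(x,\xi)-\nabla F(x',\xi)$, in which both gradients use the same sample (Schraudolph, Yu, and Günter 2007; Mokhtari and Ribeiro 2014). The usual analyses require Lipschitz gradients; see also Byrd et al. (2016).

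Yousefian, Nedić, and Shanbhag (2017) removed this requirement by local smoothing. They take as given a sequence $H_k$ with uniformly bounded eigenvalues and assume that the iterates stay bounded. For strongly convex $f$ they obtain an $O(1/k)$ rate for the smoothed problem. The constant grows with the size of the gradients, and the construction of $H_k$ is left open.

**Motivation and summary of contributions:** The question behind this line of work is whether curvature information can make the cost of (SO) depend on the noise and not on the steepness of $f$. Without noise, the center-of-gravity method (Levin 1965) needs $O(n\log(V/\varepsilon))$ calls, where $V$ is the range of $f$ on $X$. The best one can hope for is therefore

$$O\!\left(\frac{\sigma^2R^2}{\varepsilon^2}+n\log\frac V\varepsilon\right). \tag{1}$$

Known methods fall short of (1).

- Accelerated stochastic approximation (Lan 2012) and methods for unbounded gradients (Kovalev 2026) depend polynomially on smoothness or growth constants.
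- Stochastic proximal point methods (Asi and Duchi 2019) tolerate fast growth, but they minimize a regularized sample function at every step.
- Cutting-plane methods with averaged gradients (Feldman, Guzmán, and Vempala 2017; Sidford and Zhang 2023) pay for a large batch at every cut.

The closest work is that of Marsden et al. (2025). Under a variance bound they obtain $\tilde O(n\sigma^2R^2/\varepsilon^2+n)$, which to our knowledge is the best earlier bound without polynomial dependence on $L$. They ask whether $\tilde O(\sigma^2R^2/\varepsilon^2+n)$ is attainable. They attain it when the noise has light tails of scale $\sigma/\sqrt n$ in every direction.

We prove (1), with no further logarithmic factor and no condition on the shape of the noise. We use two features of (SO): the sample functions are convex, and a sample can be evaluated twice. The oracle of Marsden et al. assumes neither, and our results do not address their question for that oracle. Our contributions are as follows.

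1. We construct a stochastic secant-cut (SSC) method. For strongly convex $f$ with uniformly bounded variance, it converges almost surely to the solution of (SO) itself, with no boundedness assumption on the iterates (Theorem 1).
2. On a convex body, we prove (1) and its strongly convex counterpart in an arbitrary norm (Theorem 2). Both the error and the number of calls are measured in expectation.
3. We show that the Euclidean bounds cannot be improved, even with any number of evaluations per sample (Proposition 1). This follows from known lower bounds.

The main observation is the following. A cut made with one noisy gradient can miss the solution by $\sigma R$. A cut made with a same-sample secant misses it by at most a Bregman divergence of the sample function. The mean of this divergence is controlled by the error at the other endpoint of the secant, however large $\sigma$ is. Single samples therefore suffice to learn the geometry of the problem.

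Several ingredients are borrowed. We use continuous exponential weights (Cover 1991), whose relation to gradient and Newton steps is explained by van der Hoeven, van Erven, and Kotłowski (2018). Anchor points, and Bregman divergences of sample functions, come from variance reduction for smooth problems (Johnson and Zhang 2013; Frostig et al. 2015). Doubling epochs appear in Hazan and Kale (2014). Weighted search points of cutting-plane methods appear in Nemirovski, Onn, and Rothblum (2010), and approximate centers in Bertsimas and Vempala (2004).

Section 2 states the assumptions and the method. Section 3 proves a recursive error bound and convergence. Section 4 derives the rates and their optimality, and Section 5 concludes.

**Notation:** We fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. For a positive definite matrix $H$, let $\|v\|_H=\sqrt{v^THv}$. We write $t_+=\max\{t,0\}$ and $f^*=\min_Xf$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, and $O(\cdot)$ hides only such constants. A *call* is one evaluation of $\nabla F(x,\xi)$.

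## 2 ALGORITHM OUTLINE

Throughout, $X$ has nonempty interior. We fix a continuous function $\omega:X\to\mathbb R$ that is differentiable on $\operatorname{int}X$ and $1$-strongly convex with respect to $\|\cdot\|$. Its Bregman divergence is

$$D(u,x):=\omega(u)-\omega(x)-\nabla\omega(x)^T(u-x)\ \ge\ \tfrac12\|u-x\|^2 .$$

The *Euclidean setting* means that $\|\cdot\|$ is the Euclidean norm and $\omega$ is half the squared distance to a fixed point.

**Assumption 1** (Convex samples) Each $F(\cdot,\xi)$ is convex on $X$, each $F(x,\cdot)$ is integrable, and $f$ is continuous on $X$. For $x\in\operatorname{int}X$, the vector $\nabla F(x,\xi)$ is a jointly measurable choice of subgradient. We can draw independent copies of $\xi$ and evaluate each at two points.

**Assumption 2** (Bounded variance) For all $x\in\operatorname{int}X$, the mean $\nabla f(x):=\mathsf E[\nabla F(x,\xi)]$ exists and $\mathsf E\|\nabla F(x,\xi)-\nabla f(x)\|_*^2\le\sigma^2$.

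**Assumption 3** (Strong convexity) The function $f-\mu\omega$ is convex on $X$ for some $\mu>0$.

The vector $\nabla f(x)$ is a subgradient of $f$. Differentiability is not required, and no bound is placed on $\|\nabla f(x)\|_*$. Under Assumption 3, $f$ has a unique minimizer $x^*$, and

$$f(u)\ge f(x)+\nabla f(x)^T(u-x)+\mu D(u,x),\qquad u\in X,\ x\in\operatorname{int}X. \tag{2}$$

The method maintains a log-concave density $p_k$ on $X$, with mean $m_k$ and covariance matrix $H_k$. Its inputs are $\mu$, $\sigma$, a point $\bar x_0\in\operatorname{int}X$ and a scale $\Delta>0$. Set

$$\theta=\frac1{24},\qquad \kappa=10^{-5},\qquad S_j=\frac{2^j}{\Delta},\qquad T_j=\sigma\sqrt{S_j/\mu}+1,\qquad \tau_j=\frac{30\,T_j}{S_j},$$

and let $p_0(x)\propto\exp(-\mu S_0D(x,\bar x_0)/2)$ on $X$.

**The SSC method.** In epoch $j=0,1,\dots$, let $\bar g_j$ be the average of $\lceil T_j\rceil$ independent stochastic subgradients at the *anchor* $\bar x_j$. Set the budget $s:=S_j$, and repeat the following steps while $s>0$. The iteration counter $k$ runs on across epochs.

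1. Choose $x_k\in\operatorname{int}X$ such that $|v^T(x_k-m_k)|\le\kappa\|v\|_{H_k}$ for all $v$. The choice $x_k=m_k$ is allowed.

2. Draw $\xi_k'$ and compute $h_k:=\nabla F(x_k,\xi_k')$. Choose $W_k$ with $\|h_k\|_{H_k}\le W_k\le2\|h_k\|_{H_k}$, and set
$$\gamma_k:=\min\Big\{s,\ \frac{\kappa}{W_k+\tau_j}\Big\},\qquad s:=s-\gamma_k .$$

3. Draw a fresh $\xi_k$, and compute $g_k:=\nabla F(x_k,\xi_k)$ and the secant $y_k:=g_k-\nabla F(\bar x_j,\xi_k)$.

4. With $Z_k$ denoting the normalizing constant, set
$$p_{k+1}(x):=p_k(x)\,e^{-\gamma_k\ell_k(x)}/Z_k, \tag{SSC}$$
where
$$\ell_k(x):=g_k^T(x-x_k)+\theta P_k(x)+\frac\mu2D(x,x_k),\qquad P_k(x):=\big(y_k^T(x-x_k)\big)_++\big|\bar g_j^T(x-\bar x_j)\big| .$$

When the budget is exhausted, draw the next anchor $\bar x_{j+1}$ from the iterates of epoch $j$, choosing $x_k$ with probability $\gamma_k/S_j$. The output after $J$ epochs is $\bar x_J$.

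The choices in steps 1 and 2 may be any measurable functions of the information available when they are made. Each iteration uses three calls. We let $\mathscr F_k$ denote the history up to and including the choice of $x_k$. We let $\mathscr G_j$ denote the history up to the choice of $\bar x_j$, before $\bar g_j$ is computed.

The linear part of $\ell_k$, acting alone, would move the mean by $-\gamma_k\bar Hg_k$, where $\bar H$ is the average covariance along the exponential tilt. This is a step of the form (SQN). The secant shapes the metric through the penalty $P_k$, which takes the place of a BFGS update.

Since each $\ell_k$ is convex and $S_0+\sum_{i<j}S_i=S_j$, the function $-\log p_k$ is $\alpha_j$-strongly convex throughout epoch $j$, where

$$\alpha_j:=\frac{\mu S_j}2,\qquad\text{and}\qquad \frac{\sigma}{\sqrt{\alpha_j}}\le\frac{\sqrt2\,T_j}{S_j}\le\frac{\tau_j}{20}. \tag{3}$$

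We need the following standard facts. For part (c), compare Bobkov and Ledoux (2000).

**Lemma 1** (Properties of log-concave densities) Let $x$ have a density $p$ on $\mathbb R^n$ such that $-\log p$ is $\alpha$-strongly convex with respect to $\|\cdot\|$. Let $m$ and $H$ be its mean and covariance. Fix $v\in\mathbb R^n$ and put $Y=v^T(x-m)$ and $w=\|v\|_H$.

(a) $\mathbb P(Y\ge w/6)\ge1/5$, and $\mathbb P(|Y-b|\ge w/6)\ge2/3$ for every $b\in\mathbb R$.

(b) If $w\le1/11$, then $\log\mathsf E[e^{Y}]\le3w^2$.

(c) $w\le\|v\|_*/\sqrt\alpha$ and $\log\mathsf E[e^Y]\le\|v\|_*^2/(2\alpha)$.

*Proof.* We may assume $v\ne0$. By Prékopa's theorem, $Y/w$ is log-concave, and it has mean zero and variance one. Such a variable has density at most $1$, is nonnegative with probability at least $1/e$, and exceeds $t$ in absolute value with probability at most $e^{1-t}$ (Lovász and Vempala 2007, Section 5).

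(a) This follows from the first two facts, since $1/e-1/6>1/5$.

(b) The tail bound gives $\mathsf E|Y|^i\le e\,i!\,w^i$. Hence $\mathsf E[e^Y]\le1+ew^2/(1-w)\le1+3w^2$.

(c) Let $\beta=\alpha/\|v\|_*^2$. Because $|v^Tz|\le\|v\|_*\|z\|$, the function $-\log p(x)-\beta(v^T(x-m))^2/2$ is convex. By Prékopa's theorem, the density of $Y$ is $e^{-\beta t^2/2}$ times a log-concave function. Such a density has variance at most $1/\beta$ (Brascamp and Lieb 1976), and the same holds for each of its exponential tilts. Thus $\lambda\mapsto\log\mathsf E[e^{\lambda Y}]$ has second derivative at most $1/\beta$. Its value and slope at zero vanish, which gives the claim. □

## 3 CONVERGENCE ANALYSIS

Assumptions 1–3 hold throughout this section. Fix $\varepsilon>0$, which is used only in the analysis. The set

$$X_\varepsilon:=\{u\in X:f(u)\le f^*+\varepsilon\}$$

is compact and convex, and it has positive volume. Let $U$ be uniform on $X_\varepsilon$ and independent of the method, and let $\mathsf E_U$ denote expectation over $U$ alone. We measure the error at $x\in\operatorname{int}X$ by

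$$r_u(x):=\nabla f(x)^T(x-u)+\varepsilon,\qquad r(x):=\mathsf E_U[r_U(x)].$$

By (2),

$$r_u(x)\ \ge\ f(x)-f^*+\mu D(u,x)\ \ge\ 0\qquad\text{for all }u\in X_\varepsilon. \tag{4}$$

The potential $\Psi_k\ge0$ is the Kullback–Leibler divergence of the law of $U$ from $p_k$, namely $\Psi_k:=-\log\operatorname{vol}X_\varepsilon-\mathsf E_U[\log p_k(U)]$. The update (SSC) gives

$$\Psi_{k+1}=\Psi_k+\gamma_k\mathsf E_U[\ell_k(U)]+\log Z_k. \tag{5}$$

The next two lemmas bound the last two terms. The first shows that the penalty is cheap at near-optimal points. It is the only place where convexity of the individual samples is used.

**Lemma 2** (Cost of a secant cut) Let
$$A_j:=\varepsilon+\theta r(\bar x_j)+\theta\,\mathsf E_U|\bar g_j^T(U-\bar x_j)|.$$

(a) If iteration $k$ belongs to epoch $j$, then $\mathsf E\big[\mathsf E_U[\ell_k(U)]\,\big|\,\mathscr F_k,\xi_k'\big]\le-\tfrac12r(x_k)+A_j$.

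(b) $S_j\,\mathsf E[A_j\mid\mathscr G_j]\le\tfrac18S_jr(\bar x_j)+2\varepsilon S_j+\tfrac1{48}T_j$.

*Proof.* (a) Define
$$G(x):=F(x,\xi_k)-F(\bar x_j,\xi_k)-\nabla F(\bar x_j,\xi_k)^T(x-\bar x_j).$$
This function is convex and nonnegative, and $y_k$ is a subgradient of it at $x_k$. Therefore $y_k^T(u-x_k)\le G(u)-G(x_k)\le G(u)$, and so
$$\big(y_k^T(u-x_k)\big)_+\le G(u).$$
For $u\in X_\varepsilon$ we have $f(u)\le f(\bar x_j)+\varepsilon$. Hence the conditional mean of $G(u)$ satisfies
$$f(u)-f(\bar x_j)+\nabla f(\bar x_j)^T(\bar x_j-u)\le r_u(\bar x_j).$$
The conditional mean of $g_k^T(u-x_k)$ is $\varepsilon-r_u(x_k)$. By (4), $\frac\mu2D(u,x_k)\le\frac12r_u(x_k)$. Adding these bounds and averaging over $u$ proves (a).

(b) Let $\bar e_j:=\bar g_j-\nabla f(\bar x_j)$ and $u\in X_\varepsilon$. First,
$$|\nabla f(\bar x_j)^T(u-\bar x_j)|=|r_u(\bar x_j)-\varepsilon|\le r_u(\bar x_j)+\varepsilon.$$
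Next, $\bar e_j^T(u-\bar x_j)$ is an average of at least $T_j$ independent centered terms, each of variance at most $\sigma^2\|u-\bar x_j\|^2$. Using (4) and $\sigma^2S_j/\mu\le T_j^2$, we obtain
$$\mathsf E\big[|\bar e_j^T(u-\bar x_j)|\,\big|\,\mathscr G_j\big]\le\frac{\sigma\|u-\bar x_j\|}{\sqrt{T_j}}\le\frac\mu2\|u-\bar x_j\|^2+\frac{\sigma^2}{2\mu T_j}\le r_u(\bar x_j)+\frac{T_j}{2S_j}.$$
Thus $\mathsf E[A_j\mid\mathscr G_j]\le(1+\theta)\varepsilon+3\theta r(\bar x_j)+\theta T_j/(2S_j)$, and (b) follows since $\theta=1/24$. □

The second lemma shows that the penalty removes more mass than the gradient step creates. The gradient step contributes a term quadratic in $\gamma_kW_k$, while the penalty contributes a negative term linear in $\gamma_kW_k$.

**Lemma 3** (Decrease of mass) Let iteration $k$ belong to epoch $j$, and put $d_k:=h_k-y_k-\bar g_j$. Then, for every outcome,

$$\log Z_k\le-19\kappa\gamma_kW_k+\frac{\kappa\gamma_k\big(50\|d_k\|_*+\|g_k-h_k\|_*\big)}{\sqrt{\alpha_j}}+\frac{3\gamma_k^2\|g_k-h_k\|_*^2}{2\alpha_j}. \tag{6}$$

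*Proof.* We drop the indices $k$ and $j$, except on $x_k$, and put $w=\|h\|_H$. Then $\gamma w\le\kappa$. Expectations and probabilities in this proof are over $x\sim p$. Since $D\ge0$,
$$\ell(x)\ge g^T(m-x_k)+h^T(x-m)+(g-h)^T(x-m)+\theta P(x).$$
By step 1 and Lemma 1(c), the first term is at least $-\kappa(w+\|g-h\|_*/\sqrt\alpha)$. We apply Hölder's inequality with exponents $(3,3,3)$ to the other three terms. Lemma 1(b) applies to $v=-3\gamma h$, and Lemma 1(c) to $v=-3\gamma(g-h)$. This gives

$$\log Z\le\kappa\gamma\Big(w+\frac{\|g-h\|_*}{\sqrt\alpha}\Big)+9\gamma^2w^2+\frac{3\gamma^2\|g-h\|_*^2}{2\alpha}+\frac13\log\mathsf E\big[e^{-3\gamma\theta P}\big]. \tag{7}$$

To bound the last term we use Lemma 1(a). With probability at least $1/5$,
$$y^T(x-x_k)\ge(\tfrac16-\kappa)\|y\|_H\ge\tfrac17\|y\|_H.$$
With probability at least $2/3$, we have $|\bar g^T(x-\bar x)|\ge\frac16\|\bar g\|_H$. Use whichever of $\|y\|_H$ and $\|\bar g\|_H$ is larger. It follows that, with probability at least $1/5$,
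$$P(x)\ge t:=\tfrac1{14}\min\{w,\|y+\bar g\|_H\}.$$
We have $3\gamma\theta t\le1/3$, and $1-e^{-z}\ge5z/6$ for $z\in[0,1/3]$. Therefore
$$\frac13\log\mathsf E\big[e^{-3\gamma\theta P}\big]\le-\frac1{15}\big(1-e^{-3\gamma\theta t}\big)\le-\frac{\gamma\theta t}6\le-\frac{\gamma}{2016}\Big(w-\frac{\|d\|_*}{\sqrt\alpha}\Big).$$
The last step uses $14t\ge w-\|d\|_H$ and Lemma 1(c).

Now substitute into (7), using $49\kappa\le1/2016\le50\kappa$ and $9\gamma^2w^2\le9\kappa\gamma w$. The terms in $w$ sum to at most $-39\kappa\gamma w$. Since $w\ge W/2$, this is at most $-19\kappa\gamma W$, and (6) follows. □

We now combine the two lemmas over an epoch. Let $K_j$ be the number of iterations in epoch $j$, and let $\Psi^{(j)}$ be the potential at its start.

**Lemma 4** (A recursive error bound) Every epoch ends almost surely. Moreover, $L_j:=\mathsf E[\Psi^{(j)}+\frac14S_jr(\bar x_j)]$ satisfies

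$$L_{j+1}+11\kappa^2\,\mathsf E[K_j]\le L_j+2\varepsilon S_j+T_j,\qquad j\ge0. \tag{8}$$

*Proof.* By induction, suppose that epoch $j$ is reached almost surely, and let $k$ be one of its iterations. With $\bar e_j=\bar g_j-\nabla f(\bar x_j)$, write $d_k=d_k'-\bar e_j$, where
$$d_k'=\big(h_k-\nabla f(x_k)\big)-\big(g_k-\nabla f(x_k)\big)+\big(\nabla F(\bar x_j,\xi_k)-\nabla f(\bar x_j)\big).$$
Given $\mathscr F_k$, the means of $\|d_k'\|_*$, $\|g_k-h_k\|_*$ and $\|g_k-h_k\|_*^2$ are at most $3\sigma$, $2\sigma$ and $4\sigma^2$, respectively.

The stepsize is correlated with these quantities, so we bound it by the constant $\kappa/\tau_j$ in the terms of (6) that contain them. By (3), these terms have total conditional mean at most
$$\frac{152\,\kappa^2}{20}+\frac{6\,\kappa^2}{400}\le8\kappa^2.$$

Let $I_k$ be the indicator that $k$ is the last iteration of the epoch. If $I_k=0$, then $\gamma_kW_k=\kappa-\gamma_k\tau_j$. Hence $\gamma_kW_k\ge\kappa-\gamma_k\tau_j-\kappa I_k$ in both cases. Define
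$$A_j':=A_j+19\kappa\tau_j+\frac{50\kappa\|\bar e_j\|_*}{\sqrt{\alpha_j}}\ \ge 0,$$
which is fixed during the epoch. The stepsize $\gamma_k$ is determined before $\xi_k$ is drawn, so Lemma 2(a) can be multiplied by it. Together with (5) and (6), this yields

$$\mathsf E\Big[\Psi_{k+1}+\tfrac12\gamma_kr(x_k)+11\kappa^2-\gamma_kA_j'-19\kappa^2I_k\ \Big|\ \mathscr F_k\Big]\le\Psi_k. \tag{9}$$

Let $s_k$ be the budget that remains before iteration $k$, and consider
$$M_k:=\Psi_k+\sum_{i<k}\Big(\tfrac12\gamma_ir(x_i)+11\kappa^2\Big)+A_j's_k+19\kappa^2\,\mathbf 1\{s_k>0\}.$$
The sum runs over iterations of epoch $j$, and the process is stopped when the budget reaches zero. Condition on $\mathscr G_j$ and $\bar g_j$. By (4) and (9), $M_k$ is then a nonnegative supermartingale. It is at least $11\kappa^2$ times the number of completed iterations, so $K_j<\infty$ almost surely. Fatou's lemma gives
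$$\mathsf E\Big[\Psi^{(j+1)}+\tfrac12\sum_i\gamma_ir(x_i)+11\kappa^2K_j\ \Big|\ \mathscr G_j,\bar g_j\Big]\le\Psi^{(j)}+A_j'S_j+19\kappa^2 .$$

By the triangle inequality, $\mathsf E[\|\bar e_j\|_*\mid\mathscr G_j]\le\sigma$. Using Lemma 2(b), (3) and $\tau_jS_j=30T_j$, we get
$$\mathsf E[A_j'S_j\mid\mathscr G_j]+19\kappa^2\le\tfrac18S_jr(\bar x_j)+2\varepsilon S_j+\big(\tfrac1{48}+645\kappa\big)T_j+19\kappa^2\le\tfrac14S_jr(\bar x_j)+2\varepsilon S_j+T_j .$$

Finally, the rule for drawing the next anchor gives
$$\tfrac12\,\mathsf E\Big[\sum_i\gamma_ir(x_i)\Big]=\tfrac12S_j\,\mathsf E[r(\bar x_{j+1})]=\tfrac14S_{j+1}\,\mathsf E[r(\bar x_{j+1})].$$
Taking total expectations proves (8). □

The recursion controls the error and the number of iterations together. The potential is carried from one epoch to the next, so the cost of locating $X_\varepsilon$ is paid only once. This cost is
$$\Lambda(\varepsilon):=\log\frac{\int_X\exp(-\mu S_0D(x,\bar x_0)/2)\,dx}{\operatorname{vol}X_\varepsilon}.$$
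For $0<\varepsilon\le\varepsilon'$, convexity gives $x^*+(\varepsilon/\varepsilon')(X_{\varepsilon'}-x^*)\subseteq X_\varepsilon$. Consequently

$$\Lambda(\varepsilon)\le\Lambda(\varepsilon')+n\log(\varepsilon'/\varepsilon). \tag{10}$$

**Theorem 1** (Error bound and almost sure convergence) Let Assumptions 1–3 hold, and run the SSC method with any $\bar x_0\in\operatorname{int}X$ and $\Delta>0$. Let $N_J$ be the number of calls in the first $J$ epochs.

(a) For every $\varepsilon>0$ and $J\ge1$,
$$\mathsf E[f(\bar x_J)]-f^*\le\frac{4Q}{S_J}\qquad\text{and}\qquad\mathsf E[N_J]\le CQ,$$
where
$$Q:=\Lambda(\varepsilon)+\frac{r(\bar x_0)}\Delta+\frac{2\sigma^2}{\mu\varepsilon}+3\varepsilon S_J+J .$$

(b) Almost surely, $f(\bar x_J)\to f^*$ and $\bar x_J\to x^*$.

*Proof.* (a) By (4),
$$\Psi_0=\Lambda(\varepsilon)+\tfrac12\mu S_0\,\mathsf E_U[D(U,\bar x_0)]\le\Lambda(\varepsilon)+\tfrac12S_0r(\bar x_0).$$
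Hence $0\le L_0\le\Lambda(\varepsilon)+r(\bar x_0)/\Delta$. We also have $\sum_{j<J}S_j\le S_J$ and
$$\sum_{j<J}T_j\le\frac{\sigma\sqrt{S_J/\mu}}{\sqrt2-1}+J\le\varepsilon S_J+\frac{2\sigma^2}{\mu\varepsilon}+J\le Q .$$
Summing (8) over $j<J$ and using $\Psi^{(J)}\ge0$, we obtain
$$\tfrac14S_J\,\mathsf E[r(\bar x_J)]+11\kappa^2\sum_{j<J}\mathsf E[K_j]\le Q .$$
The error bound follows from (4). The bound on calls follows from $N_J\le\sum_{j<J}(3K_j+2T_j)$.

(b) For $\varepsilon\le1$, inequality (10) gives

$$\Lambda(\varepsilon)+\frac{r(\bar x_0)}\Delta\le n\log\frac1\varepsilon+c_1,\qquad c_1:=|\Lambda(1)|+\frac{1+\max_{u\in X_1}|\nabla f(\bar x_0)^T(\bar x_0-u)|}{\Delta}. \tag{11}$$

The method does not depend on $\varepsilon$, so we may apply (a) with $\varepsilon=2^{-J/2}$. This bounds $\mathsf E[f(\bar x_J)]-f^*$ by a problem-dependent multiple of $2^{-J/2}$. Therefore $\sum_J(f(\bar x_J)-f^*)$ has finite mean and is almost surely finite. Strong convexity then gives $\bar x_J\to x^*$. □

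## 4 RATE ANALYSIS

We now state the main result.

**Theorem 2** (Rate statements) Let Assumptions 1 and 2 hold. In each case below, the SSC method with suitable inputs and a suitable number of epochs returns a point $\hat x$ with $\mathsf E[f(\hat x)]-f^*\le\varepsilon$. Its expected number of calls is as stated.

(a) Let Assumption 3 hold, let $X$ be bounded, and let $V\ge\max_Xf-f^*$ and $0<\varepsilon\le V/2$. The expected number of calls is
$$O\!\left(\frac{\sigma^2}{\mu\varepsilon}+n\log\frac V\varepsilon\right).$$

(b) Let $X$, $V$ and $\varepsilon$ be as in (a), without Assumption 3, and put $\Omega=\max_X\omega-\min_X\omega$. Applied to a regularized problem, the method makes an expected number of calls
$$O\!\left(\frac{\sigma^2\Omega}{\varepsilon^2}+n\log\frac V\varepsilon\right).$$

(c) Let Assumption 3 hold, let $X$ be possibly unbounded, and let $0<\varepsilon\le1/2$. For any $\bar x_0\in\operatorname{int}X$ and $\Delta>0$, the expected number of calls is
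$$O\!\left(\frac{\sigma^2}{\mu\varepsilon}+n\log\frac1\varepsilon+c_0\right),$$
where $c_0$ depends on the problem, $\bar x_0$ and $\Delta$, but not on $\varepsilon$ or $\sigma$.

*Proof.* It suffices to reach error $C\varepsilon$, because replacing $\varepsilon$ by $\varepsilon/C$ changes each bound by a constant factor.

(a) Let $\bar x_0$ be the centroid of $X$ and let $\Delta=(n+1)V$. By the classical Minkowski–Radon property of the centroid, $\bar x_0+(\bar x_0-u)/n\in X$ for every $u\in X$. The subgradient inequality at this point gives $\nabla f(\bar x_0)^T(\bar x_0-u)\le nV$. Hence $r(\bar x_0)\le\Delta$. Since $X_V=X$, we have $\Lambda(V)\le0$, and (10) gives $\Lambda(\varepsilon)\le n\log(V/\varepsilon)$.

Put $B=\sigma^2/(\mu\varepsilon)+n\log(V/\varepsilon)$, and let $J$ be the least integer with $\varepsilon S_J\ge B$. Because $\varepsilon S_0\le1/4<\log2\le B$, we have $J\ge1$ and $\varepsilon S_J<2B$. Moreover,
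$$J=\log_2(\Delta S_J)\le\log_2(2B)+\log_2(n+1)+\log_2(V/\varepsilon)=O(B).$$
Thus $Q=O(B)$ in Theorem 1(a). The expected error is at most $4Q\varepsilon/B=O(\varepsilon)$, and the expected number of calls is $O(B)$.

(b) Apply (a) to the sample functions $F(\cdot,\xi)+\mu\omega$ with $\mu=\varepsilon/\Omega$. They satisfy Assumptions 1–3 with the same $\sigma$, and their mean has range at most $V+\varepsilon$. The suboptimality of any point for $f$ exceeds its suboptimality for $f+\mu\omega$ by at most $\mu\Omega=\varepsilon$.

(c) With $c_1$ as in (11), let $c_0=c_1+|\log_2\Delta|+1/\Delta+1$ and $B=\sigma^2/(\mu\varepsilon)+n\log(1/\varepsilon)+c_0$. Choose $J$ as in (a). Again $J\ge1$ and $\varepsilon S_J<2B$, and $J\le\log_2(2B\Delta/\varepsilon)=O(B)$. By (11), $Q=O(B)$, and we conclude as in (a). □

In the Euclidean setting, centering $\omega$ at a point of $X$ gives $\Omega\le R^2/2$, so part (b) is the bound (1). On the simplex, with the $\ell_1$ norm and the entropy function, the first term is $\sigma^2\log(n+1)/\varepsilon^2$. In general, part (b) replaces the gradient bound in the mirror descent rate by the noise level. The additive price is the cost of solving a noiseless problem by the center-of-gravity method.

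The method also admits large minibatches at no loss. In the Euclidean setting, replace each sample by the average of
$$b=\max\Big\{1,\Big\lceil\frac{\sigma^2}{\mu\varepsilon\,n\log(V/\varepsilon)}\Big\rceil\Big\}$$
samples. The averaged functions are convex and have variance at most $\sigma^2/b$. Theorem 2(a) then gives the same total number of calls, arranged in $O(n\log(V/\varepsilon))$ sequential rounds in expectation.

It remains to check optimality. The two terms correspond to two classical obstructions (Nemirovski and Yudin 1983), and we verify that both persist when samples can be reused.

**Proposition 1** (Optimality) Consider the Euclidean setting, and fix $n$, $\sigma\ge0$, $\mu,R,\varepsilon>0$ and $V\ge C\varepsilon$. Allow a randomized method to evaluate the value and a subgradient of each sample function at any number of points of $X$.

(a) Suppose the method has expected error at most $\varepsilon$ on every problem covered by Theorem 2(a) with these parameters. Then on some such problem it makes at least $c\,(\sigma^2/(\mu\varepsilon)+n\log(V/\varepsilon))$ calls in expectation.

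(b) The same holds for the problems covered by Theorem 2(b) whose domain has diameter at most $R$, with $\sigma^2R^2/\varepsilon^2$ as the first term.

*Proof.* It suffices to prove a lower bound for each term separately.

For the first term we may assume $\sigma>0$. Let $X$ be the ball of radius $\rho$ about the origin, let $x^{(1)}$ denote the first coordinate, and let $\xi$ be normal with mean $\pm a$ and variance $\sigma^2$.

- In case (a), take $F(x,\xi)=\frac\mu2\|x\|^2-\xi x^{(1)}$, with $\rho=\sqrt{8\varepsilon/\mu}$ and $a=\mu\rho$.
- In case (b), take $F(x,\xi)=-\xi x^{(1)}$, with $\rho=R/2$ and $a=4\varepsilon/\rho$.

In both cases $f^*=-4\varepsilon$ and the range of $f$ is at most $16\varepsilon$. Also $f(x)\ge0$ whenever $x^{(1)}$ is zero or has the wrong sign. By Markov's inequality, the output identifies the sign of the mean with probability at least $3/4$ under either hypothesis.

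Reveal each sampled $\xi$ to the method, and let $N$ be the number of samples it uses. By Wald's identity, the Kullback–Leibler divergence between the two laws of the observations is $2a^2\mathsf E[N]/\sigma^2$. By data processing, it is at least $\frac12\log3$. Hence $\mathsf E[N]\ge c\,\sigma^2/a^2$, which is the first term.

For the second term we use Theorem IV.2 of Braun, Guzmán, and Pokutta (2017). It provides a finite family of convex functions $\phi$ on $[-\rho,\rho]^n$, each $L$-Lipschitz in the $\ell_\infty$ norm, together with an exact first-order oracle. Finding a $\delta$-minimizer of a uniformly random member, with error probability bounded away from one, takes at least $c\,n\log(L\rho/\delta)$ queries in expectation.

Take $\rho$ so small that the cube has diameter at most $R$ and $\frac\mu2\|x\|^2\le\varepsilon$ on it. Let $L=V/(4\rho)$. The noiseless objective $\phi+\frac\mu2\|x\|^2$ has range at most $V$ and belongs to both classes. On it the method returns $\hat x$ with $\mathsf E[\phi(\hat x)]-\min\phi\le2\varepsilon$. Thus $\hat x$ is a $9\varepsilon$-minimizer of $\phi$ with probability at least $3/4$, and the cited theorem gives the second term. □

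## 5 CONCLUDING REMARKS

For convex sample functions with bounded subgradient variance, two evaluations per sample make the statistical cost and the deterministic cost of (SO) additive. In the Euclidean setting, Theorem 2 and Proposition 1 determine the worst-case oracle complexity up to absolute constants. Neither smoothing nor a Lipschitz constant is needed. The mechanism is Lemma 2: a same-sample secant gives a cut whose expected violation at the solution is controlled by the error at the anchor.

The result has limitations. The variance bound must hold on all of $X$, the method needs $\sigma$ and $\mu$ as inputs, and the absolute constants are large. The method is also not a low-rank matrix update. Steps 1 and 2 need the mean and covariance of an explicit log-concave density to constant relative accuracy. Such estimates require no oracle calls, and log-concave sampling provides them with high probability (Lovász and Vempala 2007), but we have not analyzed the arithmetic cost of doing so. Whether the same oracle bound can be attained with $O(n^2)$ operations per call, as in a conventional quasi-Newton iteration, is left for future work.
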